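\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}

\begin{document}

{\LARGE\noindent Limits of decorrelation by recurrent inhibition in linear circuits with a fully shared input}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{center}{\bf Abstract}\end{center}
Random recurrent inhibition decorrelates the neurons of a linear circuit only if their external connections are heterogeneous.
We ask what the best wiring can do when all $N$ neurons receive the same white noise.
We measure decorrelation at zero time lag by the dimension $D$ of the activity (the participation ratio), whose inverse is the mean-square covariance in units of the mean variance, and we require the memory time of the response to be at most a constant $T_0$.
In sparse circuits, with inhibitory synapses of strength $g/\sqrt K$, mean degree at most $K$ and all degrees at most $2K$, the largest dimension is of order $\min(\sqrt K,N^{1/3})$, for large $K$ and $N$ a multiple of $2K$.
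This order is attained by circuits whose mean correlation is of order $K^{-1/2}$, as in random circuits with heterogeneous input.
For $K\gg N^{2/3}$ the largest dimension is asymptotic to $(\kappa g^2T_0^2N/2)^{1/3}$, where $\kappa=4096/(243\pi^2)$.
For inhibitory circuits with arbitrary strengths and no self-connections, it is asymptotic to $(\kappa T_0^2N^2)^{1/3}$.
We also bound the dimension of every stable linear circuit, with the same sharp constant, in terms of the antisymmetric part of its connectivity.

\section{Introduction}
Nearby neurons share much of their input, and yet their activity is often only weakly correlated \cite{ecker}.
The usual explanation is inhibitory feedback \cite{renart,tetzlaff,helias}.
Bernacchia and Wang \cite{bw} calculated its effect in a random linear circuit with $K$ connections per neuron.
They found a mean zero-lag correlation of order $K^{-1/2}$, provided that the external connections differ from neuron to neuron.
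If every neuron receives the same input, their formula gives a correlation that tends to one, for any fixed heterogeneity of the recurrent connections in the stable range.
An average over random matrices cannot tell whether this is a limit of recurrent inhibition or only of random wiring.

Later studies have calculated correlations in spatially structured ensembles \cite{rosenbaum,darshan}, and the covariance spectrum of random circuits driven by independent noise \cite{hu,feng}.
Circuits have also been designed to whiten an input of many dimensions \cite{pehlevan}.
A fully shared input has one dimension, so neurons can differ only by filtering its past differently.
This connects the problem to memory in linear networks, where delay lines and banks of oscillators are standard designs \cite{white,ganguli,hermans,francois}, and to the principle that dimension is limited by duration times bandwidth \cite{landau,gao}.
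In numerical analysis, the covariance eigenvalues are known to decay rapidly if the connectivity is symmetric and the input has low rank \cite{penzl,beckermann}.
For non-normal matrices, the available bounds involve the numerical range, the pseudospectra or the conditioning of the eigenvectors, and can be far from sharp \cite{baker}.
To our knowledge, none of these results gives the best decorrelation allowed by the number, strength and sign of the synapses.

Here we solve this problem for circuits whose response has a bounded memory time.
We find that external heterogeneity is not needed for a mean correlation of order $K^{-1/2}$: the synapses of the sparse model of \cite{bw} achieve it if they are suitably arranged.
The root-mean-square correlation, normalized by the mean variance, behaves differently.
With those synapses it can be lowered to order $K^{-1/4}+N^{-1/6}$ and no further.
With inhibitory synapses of any number and strength, and no self-connections, the limit is of order $N^{-1/3}$.
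We obtain the exact leading constant in the second case, and in the first when $K\gg N^{2/3}$.

\section*{Methods}
We use the linear model of \cite{bw}, with time in units of the neuronal time constant.
The fluctuations of the activity of $N$ neurons obey
\begin{equation}
\dot x=-Ax+B\xi(t),\qquad A=I-G,
\end{equation}
where $G$ is the recurrent connectivity, $\xi$ consists of $M$ independent unit white noises, and $B\ne0$ is an $N\times M$ matrix.
Any matrix of external connections of rank $M$ can be reduced to this form.
Homogeneous external connections give $M=1$ and, up to scale, $B=\one$, the vector of ones.
We call this a \emph{fully shared input}.
All circuits are assumed stable, meaning that the eigenvalues of $A$ have positive real parts.

The impulse response is $h(t)=e^{-At}B$, and the zero-lag covariance satisfies
\begin{equation}\label{lyap}
Q=\int_0^\infty hh^\top dt,\qquad AQ+QA^\top=BB^\top .
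\end{equation}
As in \cite{bw}, the mean correlation $\langle R\rangle$ is the mean off-diagonal entry of $Q$ divided by the mean variance.
It can be small merely because large correlations of opposite signs cancel.
We therefore study the mean square, with the same normalization,
\begin{equation}
\frac{N^{-2}\sum_{i,j}Q_{ij}^2}{(N^{-1}\sum_iQ_{ii})^2}=\frac1D,\qquad D=\frac{(\Tr Q)^2}{\Tr Q^2}.
\end{equation}
The participation ratio $D$ is a standard measure of the \emph{dimension} of the activity.
The terms $i=j$ contribute only $O(1/N)$ if no variance exceeds a constant times the mean.
The \emph{memory time} is the mean age of the input that accounts for the present variance,
\begin{equation}
T=\frac{\int_0^\infty t\,\|h(t)\|_F^2\,dt}{\int_0^\infty\|h(t)\|_F^2\,dt}.
\end{equation}
It equals $1/2$ for unconnected neurons.
Here $\|\cdot\|_F$ is the Frobenius norm, while $\|\cdot\|$ will denote the Euclidean, operator or $L^2$ norm.

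We consider two classes of circuits.

\medskip\noindent
1) \emph{Inhibitory} circuits have $G_{ij}\le0$ and $G_{ii}=0$. The number and strength of the synapses are unrestricted.

\medskip\noindent
2) \emph{Sparse} circuits are Inhibitory circuits in which every nonzero entry of $G$ equals $-g/\sqrt K$. There are at most $NK$ such entries, and at most $2K$ in any row or column. These are the resources of the sparse model of \cite{bw}, with the placement of the synapses left free.

\medskip
We denote by $D_{\rm inh}$ and $D_{\rm sp}$ the suprema of $D$ over the two classes, subject to $B=\one$ and $T\le T_0$.
In asymptotic statements $g>0$ and $T_0>0$ are fixed and $N\to\infty$.
For Sparse circuits we also take $K\to\infty$, with $N$ a multiple of $2K$.
We write $a\sim b$ if $a/b\to1$, and $a\asymp b$ if $a/b$ stays between two positive constants.

\section*{Results}
For a random circuit with a fully shared input, the formula of \cite{bw} reads
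\begin{equation}\label{random}
\langle R\rangle=1-\frac{\lambda^2}{1+\sqrt{1-\lambda^2}\,(1+g\sqrt K)},
\end{equation}
where $\lambda^2/N$ is the variance of the recurrent connections and $\lambda<1$.
For large $K$ the activity is therefore nearly one-dimensional.

We first bound what any other wiring can do.
Let $G_a=(G-G^\top)/2$ be the antisymmetric part of the connectivity, and let
\[
\kappa=\frac{4096}{243\pi^2}\simeq1.708,\qquad m=M\big\lceil\log_2(2+2T\Tr A)\big\rceil .
\]
\emph{Every stable circuit satisfies} (see Appendix 1)
\begin{equation}\label{general}
D\le\big(\kappa M^2T^2\|G_a\|_F^2\big)^{1/3}+13\,m^{1/3}D^{2/3}.
\end{equation}
No assumption is made on signs, normality or transient amplification.
The last term is negligible when $D\gg m$, and without self-connections $\Tr A=N$, so that $m$ is logarithmic in $N$.
The symmetric part of the connectivity, which includes the mean inhibition, enters only through this logarithm and through $T$.\footnote{A logarithm is needed. For $A_{kk}=4^k$, no other connections and $B_k=2^k$, we have $G_a=0$, $Q_{kk}=1/2$ and $0<Q_{kl}\le2^{-|k-l|}$, so that $D\asymp N\asymp m$.}

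Eq.(\ref{general}) says how much heterogeneity is necessary.
If $\lambda^2/N$ is the empirical variance of the entries of $G$, then $\|G_a\|_F^2\le\lambda^2N$.
For bounded $\lambda$ and $T$ and no self-connections, a single input thus gives $D=O(N^{1/3})$.
Under the same conditions, a dimension of order $N$ requires external connections of rank at least of order $N/\log N$.

Next we turn to Sparse circuits.
\emph{Their largest dimension is} (see Appendices 1 and 2)
\begin{equation}\label{order}
D_{\rm sp}\asymp\min\big(\sqrt K,\,N^{1/3}\big).
\end{equation}
\emph{This order is attained by circuits in which}
\begin{equation}\label{extra}
\langle R\rangle\asymp K^{-1/2},\qquad N^{-1}\Tr Q\asymp1,\qquad\|e^{-At}\|\le2e^{-ct}\quad(t\ge0)
\end{equation}
\emph{for a constant $c>0$, and in which all but $o(N)$ neurons have variance $\asymp1$.}

Rearranging the synapses therefore lowers the mean correlation from the value near one in Eq.(\ref{random}) to the order found in \cite{bw} for heterogeneous input.
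This is not an effect of near instability, or of a few neurons with large variance.
Among the $N-o(N)$ neurons of variance $\asymp1$, the Pearson correlations themselves have root mean square $O(K^{-1/4}+N^{-1/6})$.

Eq.(\ref{order}) also separates the roles of $K$ and $N$, a distinction stressed in \cite{bw}.
Below $K=N^{2/3}$ the number of connections sets the limit, because it bounds the frequency of the oscillations that the circuit can support.
Above it the number of neurons sets the limit, because it bounds the sum of their squared frequencies.
In the second regime we obtain the constant:
\begin{equation}\label{sharp}
D_{\rm sp}\sim\Big(\frac{\kappa\,g^2T_0^2N}{2}\Big)^{1/3}\qquad\text{if }K/N^{2/3}\to\infty .
\end{equation}
Since $\|G_a\|_F^2\le g^2N/2$ in a Sparse circuit, the constant $\kappa$ in Eq.(\ref{general}) cannot be lowered.
The circuits that we construct consist of modules of $2K$ neurons, in which most pairs are connected in exactly one direction.
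Each module receives a mean inhibition $g\sqrt K$, as in the random model, and the directions of its synapses encode a bank of damped oscillators.

\subsection*{Synapses of arbitrary strength}
Stronger synapses increase $\|G_a\|_F$, and one may expect them to remove the limit.
They do not, as long as they are inhibitory.
\emph{Every stable Inhibitory circuit, with any input matrix, satisfies} (see Appendix 1)
\begin{equation}\label{inh}
D\le\big(\kappa M^2T^2N^2\big)^{1/3}+13\,M^{1/3}D^{2/3}.
\end{equation}
\emph{For a fully shared input this is asymptotically exact} (see Appendix 2),
\begin{equation}\label{inhsharp}
D_{\rm inh}\sim\big(\kappa\,T_0^2N^2\big)^{1/3},
\end{equation}
\emph{and synapses of strength at most $2$ suffice.}

Eq.(\ref{inh}) applies to Pearson correlations $R_{ij}$ however unequal the (positive) variances are.
Indeed, dividing each activity by its standard deviation gives another Inhibitory circuit.
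Its memory time is the average of the single-neuron memory times $\int t\,h_i^2/\int h_i^2$.
If $M=1$ and this average is at most $T_0$, then
\begin{equation}
\frac1{N(N-1)}\sum_{i\ne j}R_{ij}^2\ge\frac{1-o(1)}{(\kappa T_0^2N^2)^{1/3}}.
\end{equation}
The root-mean-square correlation is thus at least of order $N^{-1/3}$.
By comparison, the simulations of \cite{bw} with heterogeneous input and $K=N/2$ suggest the order $N^{-1/2}$.

The restriction on memory cannot be omitted.
If $G_{ij}=-2$ for $j<i$ and $G_{ij}=0$ otherwise, then $A+A^\top=2\one\one^\top$, and Eq.(\ref{lyap}) gives $Q=I/2$ for $B=\one$.
This is the classical chain of Laguerre filters \cite{lee}, and all its zero-lag correlations vanish.
By Eq.(\ref{inh}), every Inhibitory circuit with one input and $D=N$ has $T\ge(1-o(1))\sqrt{N/\kappa}$.

\section*{Discussion}
Recurrent wiring can replace external heterogeneity only in part.
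It can restore a mean correlation of order $K^{-1/2}$.
At bounded memory time, however, it expands a single input into at most of order $N^{1/3}$ dimensions with the synapses of \cite{bw}, and $N^{2/3}$ with any inhibitory synapses between distinct neurons.
Beyond a logarithmic number of dimensions, the expansion is due to non-reciprocal connections.

The two mechanisms can be told apart by varying the window on which activity is integrated.
With heterogeneous input, long windows lower the mean correlation further \cite{bw}.
With a fully shared input, the long-window covariance is proportional to $A^{-1}\one\one^\top A^{-\top}$, which has rank one for every wiring.
The decorrelation obtained here is therefore lost at long windows.

Our results concern fluctuations in a linear model with white input and no delays.
We make no claim on mean rates, on spiking networks, or on whether the optimal wiring can be learned.
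For $K=O(N^{2/3})$ we have determined the order of $D_{\rm sp}$ but not its leading constant.

\section*{Appendix 1: Bounds on the dimension of activity}
In this section we prove Eqs.(\ref{general}) and (\ref{inh}), and the upper bounds in Eqs.(\ref{order}), (\ref{sharp}) and (\ref{inhsharp}).
The time courses of the principal components are orthonormal functions.
We show that many such functions can fit in a short time only if they vary rapidly, and then bound their derivatives by the connectivity.

\paragraph{Orthonormal functions.}
Let $\psi_k$ be finitely many smooth orthonormal functions in $L^2([0,\infty);\mathbb R^M)$, with $t_k=\int t|\psi_k|^2$ and $E=\sum_k\|\psi_k'\|^2$ finite.
Suppose that weights $p_k\ge0$ satisfy $\sum p_k=1$, $\sum p_k^2\le1/D'$ and $\sum p_kt_k\le T'$.
We claim that
\begin{equation}\label{ortho}
D'\le(\kappa M^2T'^2E)^{1/3}+5\sqrt{MD'}.
\end{equation}
The proof uses the subdivision into boxes that is familiar from kinetic energy bounds for fermions \cite{dyson,lieb}.
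We may assume $D'\ge M$.

Put $\theta=4T'$, so that $3T'\le\sum_kp_k\int(\theta-t)_+|\psi_k|^2$.
The Cauchy--Schwarz and Jensen inequalities give
\begin{equation}\label{cs}
9T'^2D'\le\int_0^\theta(\theta-t)^2\sum_k|\psi_k(t)|^2\,dt .
\end{equation}
Divide $[0,\theta]$ into $J$ intervals $I_j$ of length $\ell=\theta/J$, numbered from the right, and let $n_j=\sum_k\int_{I_j}|\psi_k|^2$.
Expand the $\psi_k$ in the orthonormal cosine basis of $L^2(I_j;\mathbb R^M)$, which has $M$ elements at each frequency $\pi s/\ell$, $s=0,1,\dots$.
By Bessel's inequality, the squared coefficients of any one basis element sum over $k$ to at most one, and all squared coefficients together sum to $n_j$.
Filling the lowest frequencies first gives
\[
\sum_k\int_{I_j}|\psi_k'|^2\ge\frac{\pi^2}{\ell^2}\int_0^{n_j}\lfloor y/M\rfloor^2dy\ge\frac{\pi^2(n_j-M)_+^3}{3M^2\ell^2}.
\]
By H\"older's inequality, the right side of Eq.(\ref{cs}) is at most
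\[
\sum_jj^2\ell^2n_j\le MJ\theta^2+\ell^2\Big(\sum_jj^3\Big)^{2/3}\Big(\frac{3M^2\ell^2E}{\pi^2}\Big)^{1/3}.
\]
Since $\sum j^3=J^2(J+1)^2/4$, we obtain $D'\le\frac{16}9MJ+(1+1/J)^{4/3}(\kappa M^2T'^2E)^{1/3}$.
Hence
\[
(\kappa M^2T'^2E)^{1/3}\ge D'-\frac{4D'}{3J}-\frac{16}9MJ,
\]
and the choice $J=\lceil\sqrt{D'/M}\rceil$ proves Eq.(\ref{ortho}).

\paragraph{Principal components.}
Assume for now that $Q$ is invertible.
Scale $B$ so that $\Tr Q=1$, and use an orthonormal basis in which $Q=\operatorname{diag}(q_k)$.
The rows $\phi_k$ of $\phi=Q^{-1/2}h$ are orthonormal, and by Eq.(\ref{lyap})
\begin{equation}\label{white}
\phi'=-\tilde A\phi,\qquad\tilde A=Q^{-1/2}AQ^{1/2},\qquad\tilde A+\tilde A^\top=C:=Q^{-1/2}BB^\top Q^{-1/2}.
\end{equation}
The matrix $C$ is positive semidefinite of rank at most $M$, so $\|C\|_F\le\Tr C=2\Tr A$.

The derivatives $\phi_k'$ may be very large, and we discard the few directions responsible for this.
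Let $m\ge M$ be an integer and put $\eps=(m/D)^{1/3}$.
For Eq.(\ref{general}) we take $m$ as in the main text, and for Eq.(\ref{inh}) we take $m=M$.
Both are trivial if $\eps>1/8$, so assume $\eps\le1/8$.
Round each $q_k$ down to an integer power $\hat q_k$ of $1+\eps$, and call a set of all indices with the same $\hat q_k$ a block.
We claim that, if $\tilde A=X+Y$ and the rows of $Y$ in each block have rank at most $m$, then
\begin{equation}\label{trim}
D\le(\kappa M^2T^2\|X\|_F^2)^{1/3}+12.5\,\eps D.
\end{equation}

In each block, choose an orthonormal basis of the vectors $v$ that are supported on the block and satisfy $v^\top Y=0$.
At most $m$ dimensions per block are lost.
The functions $\psi_v=v^\top\phi$ are orthonormal and $\psi_v'=-v^\top X\phi$, so $E\le\|X\|_F^2$.
Give $\psi_v$ the weight $p_v=\hat q$ of its block.
Then $\sum p_v^2\le1/D$, and $\sum p_vt_v\le T$ because $\sum p_vvv^\top\preceq Q$.

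We estimate the total weight $\sigma=\sum p_v\le1$.
Rounding loses at most $\eps$.
With $\tau=1/(\eps D)$, the blocks with $\hat q>\tau$ weigh at most $\sum q_k^2/\tau=\eps$ altogether.
In the other blocks, a geometric series shows that the discarded dimensions weigh at most $2m\tau/\eps=2\eps$.
Thus $\sigma\ge1-4\eps$.
Eq.(\ref{ortho}), with weights $p_v/\sigma$, $D'=\sigma^2D$ and $T'=T/\sigma$, gives
\[
\sigma^{8/3}D\le(\kappa M^2T^2\|X\|_F^2)^{1/3}+5\sqrt{MD}.
\]
Eq.(\ref{trim}) follows from $\sigma^{8/3}\ge1-32\eps/3$ and $5\sqrt{MD}\le5\eps^{3/2}D\le1.8\,\eps D$.

\paragraph{General circuits.}
Eq.(\ref{lyap}) reads $A_{kl}q_l+q_kA_{lk}=(BB^\top)_{kl}$, and $A_{lk}=A_{kl}+2(G_a)_{kl}$.
Solving for $A_{kl}$ gives
\begin{equation}\label{identity}
\tilde A_{kl}=\frac{q_l}{q_k+q_l}\,C_{kl}-\frac{2\sqrt{q_kq_l}}{q_k+q_l}\,(G_a)_{kl}.
\end{equation}
The second term has Frobenius norm at most $\|G_a\|_F$.
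For the first, let $d=m/M$ and $r_{kl}=(\hat q_k-q_k)/(\hat q_k+q_l)$, so that $|r_{kl}|\le\eps$ and
\[
\frac{q_l}{q_k+q_l}=\sum_{s=0}^{d-1}\frac{(\hat q_k-q_k)^s\,q_l}{(\hat q_k+q_l)^{s+1}}+\frac{q_l}{q_k+q_l}\,r_{kl}^d .
\]
Let $Y_{kl}$ be $C_{kl}$ times the sum over $s$.
For $k$ in one block, each term of the sum is a function of $k$ times a function of $l$.
The rows of $Y$ in that block therefore have rank at most $Md=m$.
The remainder contributes a matrix of Frobenius norm at most $2^{-d}\|C\|_F\le1/T$.
Hence $X=\tilde A-Y$ satisfies $T\|X\|_F\le T\|G_a\|_F+1$.
The additional $1$ increases the right side of Eq.(\ref{trim}) by at most $(\kappa M^2)^{1/3}\le1.2\,\eps^3D\le0.02\,\eps D$.
This proves Eq.(\ref{general}).

We also need the cruder bound
\begin{equation}\label{band}
D=O\big(M(1+T\|A\|)\big).
\end{equation}
For the functions $\phi_k$ we have $\sum q_kt_k=T$ and $\sum q_k\|\phi_k'\|^2=\int\|Ah\|_F^2\le\|A\|^2$.
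The indices with $t_k\le4T$ and $\|\phi_k'\|\le2\|A\|$ thus carry weight at least $1/2$.
Their number $n$ satisfies $D\le4n$ by Cauchy--Schwarz.
Eq.(\ref{ortho}) with equal weights gives $n\le(64\kappa M^2T^2\|A\|^2n)^{1/3}+5\sqrt{Mn}$, and Eq.(\ref{band}) follows.

If $Q$ is singular, we restrict the dynamics to its range, which is invariant under $A$.
This preserves $D$ and $T$ and does not increase $\|G_a\|_F$, $\|A\|$ or $\Tr A$.
Eqs.(\ref{general}) and (\ref{band}) therefore hold for every stable circuit.

\paragraph{Sparse and Inhibitory circuits.}
In a Sparse circuit $\Tr A=N$, the bounds on rows and columns give $\|G\|\le2g\sqrt K$, and
\[
\|G_a\|_F^2=\tfrac12\|G\|_F^2-\tfrac12\sum_{i,j}G_{ij}G_{ji}\le g^2N/2 .
\]
Eqs.(\ref{general}) and (\ref{band}) now give the upper bounds in Eqs.(\ref{order}) and (\ref{sharp}).

For an Inhibitory circuit with invertible $Q$, Eq.(\ref{white}) gives $\tilde A=X+C/2$ with $X$ antisymmetric.
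The trace of the square is invariant under similarity, so
\[
\tfrac14\|C\|_F^2-\|X\|_F^2=\Tr A^2=N+\sum_{i,j}G_{ij}G_{ji}>0 .
\]
As $\|C\|_F\le2N$, we find $\|X\|_F\le N$.
Eq.(\ref{trim}) with $Y=C/2$ and $m=M$ gives Eq.(\ref{inh}).

Singular $Q$ is covered by continuity of $D$ and $T$.
Indeed, let $b$ be the first column of $B$.
Then $\det(b,Gb,\dots,G^{N-1}b)$ is a polynomial in $b$ and the off-diagonal entries of $G$, and it is nonzero for a chain.
An arbitrarily small perturbation within the Inhibitory class therefore makes $Q$ invertible and preserves stability.

\section*{Appendix 2: Construction of optimal circuits}
In this section we prove Eq.(\ref{extra}), the statement on variances that follows it, and the lower bounds in Eqs.(\ref{order}), (\ref{sharp}) and (\ref{inhsharp}).
We first show how to realize a bank of oscillators with inhibitory synapses and a fully shared input, and then choose the bank.

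\paragraph{Banks of oscillators.}
Fix a new parameter $\eps\in(0,1)$.
The circuit consists of $\mu=N/L$ disconnected modules of $L$ neurons, with
\begin{align*}
\text{Sparse case:}&\quad L=2K,\quad w=g/\sqrt K,\quad\gamma=1,\quad\beta\text{ a small constant};\\
\text{Inhibitory case:}&\quad L=N,\quad w=2(1-\eps),\quad\gamma=\eps,\quad\beta=1/\log N .
\end{align*}
In both cases we put $\Gamma=wL/2$.

Fix finitely many \emph{bands}.
Band $j$ has a period $\ell_j$ and a damping $\nu_j(t)$, which is a strictly positive trigonometric polynomial of period $\ell_j$.
Its envelope is $\alpha_j(t)=\exp(-\int_0^t\nu_j)$.
Let $\delta>0$ be a lower bound for $\gamma$ and all the dampings.
Each module is assigned $n$ frequencies $\omega_1,\dots,\omega_n$, consisting of one run of consecutive positive multiples of $2\pi/\ell_j$ for each band.
Different bands occupy disjoint intervals of frequencies.
Let $n_*$ be the number of distinct frequencies in the whole circuit.
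We assume:
\begin{itemize}
\item[(a)] $n_*\to\infty$, all frequencies are $\asymp n_*$, and each is used $O(n\mu/n_*)$ times.
\item[(b)] $n=o(\Gamma)$. Also $n_*=O(\Gamma)$ in the Sparse case, and $n_*=O(N^{2/3})$ in the Inhibitory case.
\item[(c)] $2\sum_k\omega_k^2\le(1-\eps)\Gamma^2$ in every module.
\item[(d)] Either $n\to\infty$, or $\eps=3/4$ and the dampings are constant.
\end{itemize}
The ideal response of an oscillator in band $j$ is
\[
z_k(t)=\ell_j^{-1/2}\alpha_j(t)e^{i\omega_kt}.
\]
Let $D_z$ and $T_z$ be the dimension and memory time of the response whose components are the real and imaginary parts of all the $z_k$, in all modules.
We will construct a stable circuit in the required class, with $B=\one$, such that
\begin{equation}\label{goal}
D\sim D_z,\qquad T=T_z+o(1).
\end{equation}

Within a module, let $\Omega=\operatorname{diag}(\omega_k)$.
Let $V$ be block diagonal, with entries $V_{kl}=\hat\nu_j(l-k)$ on the run of band $j$, where $\nu_j(t)=\sum_s\hat\nu_j(s)e^{2\pi ist/\ell_j}$.
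The blocks are Toeplitz matrices with symbols $\nu_j$, so $V$ is Hermitian, $V\succeq\delta I$ and $\|V\|=O(1)$.
Writing $\nu(t)$ for the diagonal matrix of dampings, we have
\begin{equation}\label{resid}
\dot z+(V-i\Omega)z=(V-\nu(t))z .
\end{equation}
The right side vanishes except in $O(1)$ coordinates at the ends of the runs.
It vanishes altogether for constant dampings.

\paragraph{Embedding in inhibitory connections.}
We place the oscillators so that each synapse serves at most one of the rotations.
For $0\le k\le n$ define
\[
\sigma_k=\Big(1-(1-\eps/2)\frac{\sum_{l\le k}\omega_l^2}{\sum_l\omega_l^2}\Big)^{1/2}.
\]
Then $\sigma_k\ge\sqrt{\eps/2}$ and, by (a), $\sigma_{k-1}-\sigma_k\asymp1/n$.
Let $n'$ be the power of two in $(n,2n]$.
Let $\chi_1,\dots,\chi_n$ be distinct nonconstant rows of the Sylvester--Hadamard matrix of order $n'$, extended periodically.
Round $L\sigma_k$ down to an even integer $r_k$, and to a multiple $r_k'$ of $2n'$.
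Define vectors in $\mathbb R^L$ by
\[
a_k(i)=\frac{(-1)^i}{\sqrt{r_{k-1}-r_k}}\quad(r_k<i\le r_{k-1}),\qquad b_k(i)=\frac{\chi_k(\lceil i/2\rceil)}{\sqrt{r_k'}}\quad(i\le r_k'),
\]
and zero elsewhere.
Together with $u=\one/\sqrt L$ they are orthonormal.
Indeed, the $a_k$ have disjoint supports and sum to zero on each pair $\{2s-1,2s\}$, on which $u$ and the $b_l$ are constant, and the $b_l$ consist of whole periods of orthogonal rows.

We regard $\mathbb C^n$ as $\mathbb R^{2n}$ and define the isometry $Uz=\sum_k(\operatorname{Re}z_k)a_k+(\operatorname{Im}z_k)b_k$.
By (b), $n=o(L)$.
Every row of $U$ therefore has squared norm $O(n/L)$, and all but $O(n)$ rows have squared norm $\asymp n/L$.

The rotations are generated by the antisymmetric matrix
\[
S=U(i\Omega)U^\top=\sum_k\omega_k(b_ka_k^\top-a_kb_k^\top).
\]
The matrices $b_ka_k^\top$ lie above the diagonal and occupy disjoint sets of columns.
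By (c), the square of a nonzero entry of $S$, divided by $(w/2)^2$, is
\[
\frac{\omega_k^2L^2}{\Gamma^2r_k'(r_{k-1}-r_k)}\le(1+o(1))\,\frac{1-\eps}{1-\eps/2}\cdot\frac{\sigma_{k-1}+\sigma_k}{2\sigma_k}.
\]
If $n\to\infty$ the last factor tends to one.
If $\eps=3/4$ it is at most $3/2$, and the preceding factor is $2/5$.
In either case $|S_{ij}|\le(1-c_0)w/2$ for a constant $c_0>0$.

A fully shared input excites only the direction $u$.
We pass it on to the oscillators by a similarity.
Let $v=\beta n^{-1/2}Uz(0)$ and $\Phi=I-vu^\top$, so that $\Phi^{-1}=I+vu^\top$, and set
\begin{align*}
A_0&=\gamma I+\Gamma uu^\top+U(V-\gamma I-i\Omega)U^\top,\\
\bar A&=\Phi A_0\Phi^{-1}=A_0+\big(A_0v-(\gamma+\Gamma)v\big)u^\top .
\end{align*}
The symmetric part of $A_0$ is at least $\delta I$.
Since $z(0)$ is real, $v$ is a combination of the $a_k$ and has entries $O(\beta/\sqrt L)$.
The entries of $A_0v$ are $O(\beta\Gamma/\sqrt L)$, by the bound on the rows of $U$ and $\|(V-i\Omega)z(0)\|=O(\Gamma)$.
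Those of $U(V-\gamma I)U^\top$ are $O(n/L)=o(w)$.
Therefore
\begin{equation}\label{entries}
p_{ij}:=\frac{(\bar A-\gamma I)_{ij}}w=\frac12-\frac{S_{ij}}w+O(\beta)+o(1),
\end{equation}
with constants independent of $\beta$.
For small $\beta$ and large $L$, all $p_{ij}$ lie in $[0,1]$.

\paragraph{Choice of the synapses.}
Let $P$ be the orthogonal projection on the span of $u$ and the range of $U$.
We find $A=\bar A+Z$ such that $G=I-A$ is in the required class and
\begin{equation}\label{Z}
\|Z\|=O(1),\qquad\|Z+Z^\top\|=O(\beta^{1/4})+o(1),\qquad\|PZP\|=o(1).
\end{equation}
In the Inhibitory case $\bar A_{ii}=1+o(1)$ by Eq.(\ref{entries}), and we simply reset the diagonal to one.

In the Sparse case we set $A_{ii}=1$ and draw independent uniform numbers $\zeta_{ij}\in[0,1]$ for $i<j$.
We put $A_{ij}=w$ if $\zeta_{ij}<p_{ij}$ and $A_{ji}=w$ if $1-\zeta_{ij}<p_{ji}$, and set these entries to zero otherwise.
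All entries of $Z$ are bounded by $w$, and those off the diagonal are centered.
A pair has exactly one synapse except with probability $|p_{ij}+p_{ji}-1|\le\eta$, where $\eta=O(\beta)+o(1)$.
The second and fourth moments of $(Z_{ij}+Z_{ji})/w$ are thus at most $\eta$.

Lata{\l}a's theorem \cite{latala} states that, for a matrix $X$ with independent centered entries, $\mathbb E\|X\|$ is at most an absolute constant times
\[
\max_i\Big(\sum_j\mathbb EX_{ij}^2\Big)^{1/2}+\max_j\Big(\sum_i\mathbb EX_{ij}^2\Big)^{1/2}+\Big(\sum_{i,j}\mathbb EX_{ij}^4\Big)^{1/4}.
\]
We apply it to the strictly upper and lower triangles of $Z$ and of $Z+Z^\top$.
Since $w^2L=2g^2$, the first two bounds of Eq.(\ref{Z}) hold in expectation.
For fixed unit vectors $x,y$ we have $\mathbb E(x^\top Zy)^2\le3w^2$, so $\mathbb E\|PZP\|_F^2=O(n^2w^2)=o(1)$.
By Markov's inequality, Eq.(\ref{Z}) holds with probability at least $1/2$.

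It remains to count the synapses.
From $u^\top\bar A=(1+\Gamma)u^\top$ we get $\sum_{i,j}p_{ij}=LK$, and $p_{ii}\ge1/3$ by Eq.(\ref{entries}).
The number of synapses has mean at most $LK-L/3$ and variance at most $\eta L^2$.
It exceeds $LK$ with probability at most $9\eta<1/2$.
We fix, in each module, an outcome with at most $LK$ synapses that satisfies Eq.(\ref{Z}).
All degrees are below $L=2K$, so the circuit is Sparse.

In both cases $\Phi^{-1}A\Phi$ differs from $A_0+Z$ by a matrix of norm $O(\beta)$.
For small $\beta$ and large $L$ its symmetric part is at least $\delta I/2$, and
\begin{equation}\label{decay}
\|e^{-At}\|\le2e^{-\delta t/2}.
\end{equation}
In the Sparse case we now fix $\beta$, and later constants may depend on it.

\paragraph{Response of the circuit.}
In each module define
\[
f=\beta n^{-1/2}Uz,\qquad s=e^{-(\gamma+\Gamma)t}(u-v),\qquad\rho=\beta n^{-1/2}U(V-\nu(t))z .
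\]
Then $f(0)+s(0)=u$ and $\dot s+\bar As=0$.
Also $\dot f+\bar Af=\rho$, by Eq.(\ref{resid}) and $u^\top f=0$.
We stack the vectors of all modules and multiply them by $\mu^{-1/2}$, and combine the matrices into block diagonal ones, keeping the same names.
With $(\mathcal Ky)(t)=\int_0^te^{-At'}y(t-t')\,dt'$, the response to $B=\one$ is
\begin{equation}\label{duhamel}
h/\sqrt N=f+e,\qquad e=s-\mathcal K(Zs+\rho+Zf).
\end{equation}
For a vector function $y$, let $Q_y=\int yy^\top$ and define the norms
\[
|y|_2^2=\int(1+t)\|y(t)\|^2dt,\qquad|y|_4^4=\Tr Q_y^2,\qquad|y|_\infty^2=\|Q_y\| .
\]
The last two are Schatten norms of the map $x\mapsto x^\top y$ into $L^2$, and $|y|_4^2\le|y|_2|y|_\infty$.
A delay by $t'$ preserves $|y|_\infty$ and multiplies $|y|_2$ by at most $\sqrt{1+t'}$.
By Eq.(\ref{decay}), $\mathcal K$ is uniformly bounded in both of these norms.

We first show that $|e|_2=o(\beta)$.
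We have $|s|_2=O(\Gamma^{-1/2})=O(\beta n_*^{-1/2})$ by (b), $|\rho|_2=o(\beta)$ by (d), and $|PZf|_2=o(\beta)$ by Eq.(\ref{Z}).
The remaining term $(I-P)Zf$ need not be small, but it oscillates rapidly.
Let $y(t)=-\int_t^\infty(I-P)Zf$.
Integration by parts and (a) give $\|y(t)\|=O(\beta e^{-\delta t}/n_*)$.
Since $Py=0$, we have $Ay=(\gamma I+Z)y$.
Hence
\[
\mathcal K(I-P)Zf=\mathcal K\dot y=y-e^{-At}y(0)-\mathcal K(\gamma I+Z)y,
\]
and this is also $o(\beta)$ in the norm $|\cdot|_2$.

Next, for a unit vector $x$ we can write $x^\top f=\beta(n\mu)^{-1/2}\operatorname{Re}\sum c_kz_k$, summed over all oscillators, with $\sum|c_k|^2\le1$.
After collecting equal frequencies, the squared coefficients sum to $O(n\mu/n_*)$.
The exponentials of a band are orthogonal on each period, and $\alpha_j\le e^{-\delta t}$.
Thus $|f|_\infty=O(\beta n_*^{-1/2})$.
The same argument bounds $|\rho|_\infty$, because $V$ and $\nu$ are bounded.
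Eq.(\ref{duhamel}) now gives $|e|_\infty=O(\beta n_*^{-1/2})$, and therefore $|e|_4=o(\beta n_*^{-1/4})$.

On the other hand, $Q_f$ has trace $\asymp\beta^2$, rank at most $2n_*$ and norm $O(\beta^2/n_*)$.
Hence $|f|_4\asymp\beta n_*^{-1/4}$ and $D_z\asymp n_*$.
The error $e$ is negligible in both $|\cdot|_2$ and $|\cdot|_4$, which proves Eq.(\ref{goal}).

\paragraph{Circuits of optimal order.}
In the Sparse case, take $\eps=3/4$ and a single band with $\ell=2\pi$ and $\nu=1/T_0$, so that $T_z=T_0/2$.
Let $W=c_1\min(\sqrt K,N^{1/3})$, where $c_1$ is a small constant, and put
\[
n=\lceil W/\mu\rceil,\qquad\mu'=\min(\mu,\lceil W\rceil),\qquad n_*=n\mu'\in[W,2W].
\]
Split the integers $n_*+1,\dots,2n_*$ into $\mu'$ runs of length $n$, and assign these cyclically to the modules.
Conditions (a) and (d) hold, and so does (b), since $n=O(1+KN^{-2/3})=O(K^{1/3})$.
Condition (c) holds for small $c_1$, because
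\[
2\sum_k\omega_k^2\le32W^2(1+W/\mu)\le32c_1^2(1+2c_1)K .
\]
Eq.(\ref{goal}) gives $D\asymp W$ and $T\le T_0$, which completes the proof of Eq.(\ref{order}).

The mean variance is $(1+o(1))\Tr Q_f\asymp1$.
The sines and cosines of a module are orthogonal on each period, so $N\int f_i^2$ is comparable to $L/n$ times the squared norm of row $i$ of $U$.
This is $\asymp1$ for all but $o(N)$ neurons.
The same holds for $Q_{ii}$, because $\sum_i\int(h_i-\sqrt Nf_i)^2=o(N)$.

The population average $\bar h=\one^\top h/N$ satisfies
\[
\frac{d\bar h}{dt}=-(1+\Gamma)\bar h-\frac{\one^\top Zh}N=-(1+\Gamma)\bar h+O(e^{-\delta t/2}),\qquad\bar h(0)=1 .
\]
Thus $\bar h=e^{-(1+\Gamma)t}+O(e^{-\delta t/2}/\Gamma)$, and $N^{-2}\sum_{i,j}Q_{ij}=\int\bar h^2\sim1/(2g\sqrt K)$.
The diagonal contributes only $O(1/N)$.
Together with Eq.(\ref{decay}), this proves Eq.(\ref{extra}).

\paragraph{Circuits with the optimal constant.}
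Take $\eps<1/2$ and $\theta=4(1-\eps)T_0$, and define $W$ by
\begin{equation}\label{W}
\frac{\theta W^3}{12\pi}=(1-2\eps)\mu\Gamma^2 .
\end{equation}
Here $\mu\Gamma^2=g^2N/2$ in the Sparse case, and $\mu\Gamma^2=(1-\eps)^2N^2$ in the Inhibitory case.
In both cases $\mu=o(W)$; in the Sparse case this is the assumption $K/N^{2/3}\to\infty$.

Fix a large integer $J$.
For $1\le j<J$, band $j$ has period $\ell_j=\theta(1-j/J)$ and contains the multiples of $2\pi/\ell_j$ in $(jW/J,(j+1)W/J]$.
We discard fewer than $\mu$ of them, split the rest into $\mu$ equal runs, and give one run to each module.
Band $j$ then has $\sim W\ell_j/(2\pi J)$ frequencies.
Since $n_*\asymp W$ and $n=n_*/\mu$, conditions (a), (b) and (d) hold.
In every module,
\[
2\mu\sum_k\omega_k^2\le(1+o(1))\frac{\theta W^3}{\pi J}\sum_j\Big(1-\frac jJ\Big)\Big(\frac{j+1}J\Big)^2 .
\]
As $\int_0^1(1-x)x^2dx=1/12$, condition (c) follows from Eq.(\ref{W}) for large $J$.

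The ideal covariance is unitarily equivalent to the Gram matrix of the functions $z_k/\sqrt2$ and $\bar z_k/\sqrt2$.
Its trace is $\sim\frac W{2\pi J}\sum_j\int\alpha_j^2$.
By integration by parts, its entry at the signed frequencies $\omega,\omega'$ is $O(1/(1+|\omega-\omega'|))$.
Pairs from different bands, or of opposite signs, thus contribute $O(\log W)$ to its squared Frobenius norm.
What remains is two Toeplitz blocks per band, with entries $(2\ell_j)^{-1}\int_0^\infty\alpha_j^2e^{2\pi i(k-l)t/\ell_j}dt$.
We sum their squares by Parseval's identity, applied on $[0,\ell_j]$ to $\sum_{r\ge0}\alpha_j(t+r\ell_j)^2=\alpha_j(t)^2/(1-\alpha_j(\ell_j)^2)$.
The result is
\begin{equation}\label{Dz}
D_z\sim\frac W{\pi J}\,\frac{\big(\sum_j\int_0^\infty\alpha_j^2\big)^2}{\sum_j(1-\alpha_j(\ell_j)^2)^{-2}\int_0^{\ell_j}\alpha_j^4},\qquad T_z\to\frac{\sum_j\int_0^\infty t\,\alpha_j^2}{\sum_j\int_0^\infty\alpha_j^2}.
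\end{equation}

Finally we choose the dampings, so that $\alpha_j^2$ approximates $1-t/\theta$ for $t<\ell_j$ and zero afterwards.
Start from $1/(2(\theta-t))$ on $[0,\ell_j)$.
Modify it on a short interval ending at $\ell_j$, so that it becomes continuous and periodic, has a large integral, and stays at least $1/(2\theta)$.
Then replace it by a Fej\'er mean of high order.
Since $\alpha_j^2\le e^{-t/\theta}$ throughout, dominated convergence applies to the integrals in Eq.(\ref{Dz}).

As $J\to\infty$, the fraction of bands with $\ell_j>t$ tends to $1-t/\theta$.
The averages over bands of $\int\alpha_j^2$, $\int\alpha_j^4$ and $\int t\alpha_j^2$ can therefore be brought arbitrarily close to $\theta/3$, $\theta/4$ and $\theta^2/12$, with every $\alpha_j(\ell_j)$ arbitrarily small.
These values give $D_z=4\theta W/(9\pi)$ and $T_z=\theta/4<T_0$.
We fix $J$ and the dampings accordingly, and only then let $N\to\infty$.
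By Eqs.(\ref{goal}) and (\ref{W}), for large $N$ the circuit has $T\le T_0$ and
\[
D^3\ge(1-\eps)\Big(\frac{4\theta W}{9\pi}\Big)^3=(1-\eps)^3(1-2\eps)\,\kappa\,T_0^2\,\mu\Gamma^2 .
\]
Since $\eps$ is arbitrary, this completes the proofs of Eqs.(\ref{sharp}) and (\ref{inhsharp}).

\end{document}
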